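# Asymptotic Indistinguishability of Weak Factor Models with the Same Scree Plot

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we determine what can be learned from a large approximate factor model when the factors are weak and the idiosyncratic terms have unknown cross-sectional and serial correlation of Kronecker form. We show that if two Gaussian models imply the same limits for the bulk and for the outliers of the sample covariance eigenvalues, then they have finite sample versions whose eigenvalue distributions are mutually contiguous. Hence a parameter can be consistently estimated if and only if it is a function of the limiting scree plot. It follows that the principal components threshold is the exact detection threshold under two-way correlated noise. It also follows that, under the assumptions of Onatski (2015), the squared error of the principal components estimator cannot be consistently estimated, and no estimator of the number of factors is asymptotically loss efficient. We characterize the sharp bounds on the loss. The proof couples two Dyson Brownian motions and needs no formula for the likelihood.

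JEL codes: C12, C38, C52

Key words: weak factors, contiguity, identification, loss efficiency, Dyson Brownian motion.

## 1 Introduction

Applied work with large panels usually begins with a scree plot, that is, a plot of the ordered eigenvalues of the sample covariance matrix. Formal procedures for counting factors, such as those of Bai and Ng (2002), Onatski (2010), and Ahn and Horenstein (2013), read only the coarse features of this plot: the bulk of the eigenvalues and the few that stand above it. When the factors are weak and the idiosyncratic terms are correlated, these features leave basic questions unanswered, and one may hope that a more refined procedure would answer them. This paper shows that, unless more structure is imposed on the correlation, no procedure can do so consistently.

We work with the model

$$X=\Lambda F'+e,\qquad e=AZB, \tag{1}$$

where $X$ is $n\times T$, $\Lambda$ is $n\times r$, $F$ is $T\times r$, and $Z$ has i.i.d. $N(0,1)$ entries. The matrices $\Lambda$, $F$, $A$ and $B$ are unknown parameters. The dimensions $n$ and $T$ are comparable, and the factors are weak in the sense that $\Lambda'\Lambda$ stays bounded. Let $\hat C_p$ be the best rank $p$ approximation to $X$, which is the principal components (PC) estimator of $\Lambda F'$. Its loss is

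$$L_p=\|\hat C_p-\Lambda F'\|_F^2/(nT). \tag{2}$$

Onatski (2015) estimates $n(L_p-L_0)$ consistently, and obtains an asymptotically loss efficient choice of $p$, when either $A$ or $B$ is known to be the identity. With correlation in both dimensions he obtains only bounds, and leaves open whether more can be done.

Our main result, Proposition 1 in Section 2, is a dichotomy. If two models have different limiting scree plots, the eigenvalues separate them. If they have the same limiting scree plot, then, for suitable finite sample versions, the joint distributions of all the eigenvalues are mutually contiguous. This holds even when the models differ in the number of factors, in their strength, and in both correlation structures. Since the eigenvectors of $AA'$ and $B'B$ are unrestricted, the conclusion extends from the eigenvalues to the whole data matrix.

For white noise, contiguity below the PC threshold was established by Onatski et al (2013, 2014); see also Perry et al (2018) and Johnstone and Onatski (2020). These proofs start from an explicit likelihood ratio, which is available because the null distribution is orthogonally invariant. For correlated noise, Dobriban (2017) finds the best test among those based on linear spectral statistics, and Ding and Yang (2021) describe the largest eigenvalues. Neither result bounds the power of all tests. Zhang and Mondelli (2024) derive the limits of estimation when $A$ and $B$ are completely known, in which case the PC threshold can be beaten. Hoff (2016) studies the difficulty of separating row from column correlation in a model without factors. To our knowledge, contiguity has not been established for general noise spectra, even when $B=I_T$. Corollary 2 provides it.

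Section 3 turns to estimation. We characterize the consistently estimable parameters and the best possible bounds on all other continuous parameters. We then answer Onatski's question in the negative, for every limit of $n/T$. Section 4 gives an explicit pair of indistinguishable models. Extracting one principal component lowers the loss by 40% in the first and raises it by 17% in the second. Section 5 concludes, and the proofs are collected in the Appendix.

## 2 Models with the same scree limit

### 2.1 Assumptions and first order limits

Let $\mu_1\ge\mu_2\ge\dots$ be the eigenvalues of $XX'/T$. Throughout, $n/T\to c\in(0,\infty)$, and we take $n=T$ if $c=1$.

We call a distribution $\mathcal H$ *regular*, with constant $\kappa>0$, if it has mean one, its support is an interval (possibly a point) in $[\kappa,1/\kappa]$, and $\mathcal H([a-t,a+t])\ge\kappa t^2$ for all $a$ in the support and all $0<t\le 1$. This covers densities bounded away from zero, densities with square root edges, and the point mass at one.

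**A1** The empirical distributions of the eigenvalues $a_i$ of $AA'$ and $b_t$ of $B'B$ converge weakly to regular distributions $\mathcal G_A$ and $\mathcal G_B$. The smallest and largest eigenvalues converge to the endpoints of the supports.

**A2** The number $r\ge0$ is fixed, $F'F/T=I_r$, and $\Lambda'\Lambda$ is diagonal with entries $\delta_{jn}\to\delta_j>0$. There are probability distributions $\alpha_j$ and $\beta_j$ on the supports of $\mathcal G_A$ and $\mathcal G_B$ such that, for every Lipschitz $\varphi$,

$$\Lambda_{\cdot j}'\varphi(AA')\Lambda_{\cdot k}\to \mathbf 1[j=k]\,\delta_j\!\int\!\varphi\, d\alpha_j,\qquad F_{\cdot j}'\varphi(B'B)F_{\cdot k}/T\to\mathbf 1[j=k]\!\int\!\varphi\, d\beta_j .$$

The distributions $\alpha_j$ and $\beta_j$ describe how a factor is aligned with the noise. Onatski (2012, 2015) assumes $AA'\Lambda=\Lambda$ and $B'BF=F$, so that both are point masses at one. We call this *unit alignment*. Randomly oriented loadings and factors, as in Donoho et al (2023), give $\alpha_j=\mathcal G_A$ and $\beta_j=\mathcal G_B$.

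We call $\theta=(\mathcal G_A,\mathcal G_B,(\delta_j,\alpha_j,\beta_j)_{j\le r})$ the *parameter*, and any sequence $(\Lambda,F,A,B)$ that satisfies A1 and A2 a *design* for $\theta$.

The empirical distribution of $\mu_1,\dots,\mu_n$ has a limit $\mathcal G$. Let $\bar x$ be the upper end of its support, and for $x>\bar x$ let $w=\int\lambda/(x-\lambda)\,d\mathcal G(\lambda)$. Put $\psi_A(u)=\int a/(u-a)\,d\mathcal G_A(a)$, and define $\psi_B$ in the same way. Then there are $u$ and $v$, to the right of the supports of $\mathcal G_A$ and $\mathcal G_B$, such that

$$\psi_A(u)=w,\qquad \psi_B(v)=cw,\qquad x=cwuv. \tag{3}$$

For large $x$, these equations determine $w$, and hence $\mathcal G$. Define

$$D_j(x)=\frac1x\int\frac{u\,d\alpha_j(a)}{u-a}\int\frac{v\,d\beta_j(b)}{v-b},\qquad \bar\delta_j=1/D_j(\bar x+). \tag{4}$$

The function $D_j$ is bounded, has a negative derivative, and vanishes at infinity. If $\delta_j>\bar\delta_j$, let $x_j$ be the root of $\delta_jD_j(x)=1$.

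**A3** For every $j$, $\delta_j\ne\bar\delta_j$, and the roots $x_j$ are distinct.

Let $q$ be the number of roots, and label the factors so that $x_1>\dots>x_q>\bar x$. For $j\le q$, let $\rho_j=-D_j(x_j)/(x_jD_j'(x_j))$, which is the elasticity of $x_j$ with respect to $\delta_j$. For $j>q$, set $x_j=\bar x$ and $\rho_j=0$.

**Lemma 1** *Under A1–A3, the empirical distribution of $\mu_1,\dots,\mu_n$ converges in probability to $\mathcal G$. For fixed $j$ and $p$,*

$$\mu_j\xrightarrow{p}x_j,\qquad nL_p\xrightarrow{p}\sum_{k=1}^r\delta_k+\sum_{k=1}^p(1-2\rho_k)x_k. \tag{5}$$

For unit alignment, this is essentially the result of Onatski (2012, 2015). For random orientation, see Benaych-Georges and Nadakuditi (2012). We call $(\mathcal G;x_1,\dots,x_q)$ the *scree limit* of $\theta$.

### 2.2 Contiguity

Averages of the eigenvalues fluctuate on the scale $1/n$, and outliers on the scale $n^{-1/2}$. Two designs that approach their limits slowly can therefore be told apart even when their parameters coincide. We call a design *accurate* if it meets two conditions:

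- $|n/T-c|$ and the Wasserstein distances $W_1$ between the empirical distributions in A1 and their limits are $O(1/n)$.
- The errors in A2 are $O(n^{-1/2})$, uniformly over $\varphi$ with supremum norm and Lipschitz constant at most one.

Every parameter has accurate designs. For unit alignment, they can be chosen so that $AA'\Lambda=\Lambda$, $B'BF=F$, $\operatorname{tr}AA'=n$ and $\operatorname{tr}B'B=T$ hold exactly (see Subsection 6.5).

Recall that two sequences of distributions are *mutually contiguous* if any sequence of events whose probability tends to zero under one of them also has vanishing probability under the other.

**Proposition 1** *Let $\theta$ and $\tilde\theta$ satisfy A3 and have the same scree limit. Take any accurate designs for them, with the same $n$ and $T$. Then the two joint distributions of $(\mu_1,\dots,\mu_n)$ are mutually contiguous. If $q=0$ and the two designs have the same $A$ and $B$, the designs need not be accurate.*

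The proof starts from the fact that $e$ contains an independent white Gaussian component, because its covariance matrix is bounded below. We add this component gradually, so that the singular values of $X$ follow a Dyson Brownian motion, and we drive the motions of the two models by the same shocks. Repulsion between the singular values removes the rough part of the difference between the two configurations. The smooth part is small because the scree limits agree. The squared distance between the configurations therefore falls to $O_P(1/n)$, which is small enough for the remaining white noise to hide it.

This coupling is due to Bourgade et al (2016), and Che and Lopatto (2019) apply it to singular values. Erdős and Yau (2015) use a Nash inequality to study the associated parabolic equation. Those papers concern local statistics of the spectrum. Here we need a bound on the whole configuration that loses no logarithmic factor.

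A *rotation* of a design replaces $(\Lambda,F,A,B)$ by $(O_1\Lambda,O_2F,O_1A,BO_2')$, where $O_1$ and $O_2$ are orthogonal and may depend on $n$. It changes neither the parameter nor the eigenvalues nor the losses. A *randomly rotated* design uses independent, uniformly distributed $O_1$ and $O_2$.

**Corollary 1** *Take two designs as in Proposition 1, and let $E_n$ be any events determined by $X$. If $\Pr(E_n)\to1$ under every rotation of one design, then $\Pr(E_n)\to 1$ under the randomly rotated version of the other. In particular, $\Pr(E_n)$ cannot tend to zero under every rotation of the other.*

### 2.3 The detection threshold

**Corollary 2** *Let $A$ and $B$ satisfy A1. Consider testing $r=0$ against an alternative that satisfies A2 and A3, when the eigenvalues of $AA'$ and $B'B$ are known and their eigenvectors are not. A test whose two error probabilities vanish under all rotations exists if and only if $\delta_j>\bar\delta_j$ for some $j$.*

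Onatski (2015) interprets his threshold $\bar\delta$ as the limit of consistent detection. Corollary 2 justifies this interpretation under correlation in both dimensions. More generally, adding factors below their thresholds does not change the scree limit. Hence $r$ cannot be consistently estimated, whatever the value of $q$.

## 3 Loss estimation

Let $\Theta$ be a compact set of parameters that satisfy A3, have $r\le r_{\max}$, and share a regularity constant. Distributions are given the weak topology. Let $\Phi$ be a continuous function on $\Theta$. The leading example is the limit of $n(L_p-L_0)$ given by (5). Denote by $\Phi_-(\theta)$ and $\Phi_+(\theta)$ the minimum and maximum of $\Phi$ over those members of $\Theta$ that have the same scree limit as $\theta$.

We say that statistics $\underline\Phi$ and $\overline\Phi$ are *valid bounds* if $\Pr(\underline\Phi-\epsilon\le\Phi(\theta)\le\overline\Phi+\epsilon)\to1$ for every $\epsilon>0$, every $\theta\in\Theta$, and every design for $\theta$.

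For $t>0$, let $\hat\Theta_t$ consist of the parameters in $\Theta$ that fit the observed scree plot to within $t$. That is, $\mathcal G$ is within Lévy distance $t$ of the empirical distribution of the eigenvalues, and $|x_j-\mu_j|\le t$ for $j\le r_{\max}$.

**Proposition 2** *Let $\theta\in\Theta$ and $\epsilon>0$.*

*(i) Under a randomly rotated accurate design for $\theta$, all valid bounds satisfy*

$$\Pr\left(\underline\Phi\le\Phi_-(\theta)+\epsilon\ \text{ and }\ \overline\Phi\ge\Phi_+(\theta)-\epsilon\right)\to1 .$$

*(ii) The minimum and maximum of $\Phi$ over $\hat\Theta_t$ are valid bounds. If $t$ is small enough, then under every design for $\theta$ they are within $\epsilon$ of $\Phi_-(\theta)$ and $\Phi_+(\theta)$ with probability approaching one.*

*(iii) An estimator of $\Phi$ that is consistent under all designs for all members of $\Theta$ exists if and only if $\Phi$ is a function of the scree limit.*

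Part (iii) explains the known positive results. Under random orientation, $D_j(x)=(1+w)(1+cw)/x$ depends only on $\mathcal G$. This is the basis of the procedures of Nadakuditi (2014) and Donoho et al (2023). Under unit alignment,

$$1/D_j(x)=cw(u-1)(v-1). \tag{6}$$

If $A=I_n$ is known, then $u=1+1/w$, and (3) gives $v$. The case $B=I_T$ is similar. These are the two cases solved by Onatski (2015).

In general, however, $\mathcal G$ reveals only the product $uv$. Recovering $u$ and $v$ amounts to factoring a free multiplicative convolution, and such factorizations need not be unique (see Chistyakov and Götze (2011)). The next result shows that this ambiguity changes the best number of factors. As usual, $\hat p$ is called asymptotically loss efficient if $L_{\hat p}/\min_{0\le p\le r_{\max}}L_p\xrightarrow{p}1$, where $r_{\max}\geq 1$.

**Proposition 3** *(i) For every $c$, there are two one-factor parameters with unit alignment and the same scree limit such that $\rho_1>1/2>\tilde\rho_1$. All four of their noise distributions have densities bounded away from zero on their supports. Consequently, under assumptions A1w–A3w of Onatski (2015), no statistic is consistent for $n(L_1-L_0)$, and no estimator of the number of factors is asymptotically loss efficient.*

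*(ii) For every $K<1+\sqrt3$, there are $c$ and two one-factor parameters with unit alignment such that no $\hat p$ satisfies $\Pr(L_{\hat p}\le K\min_{0\le p\le r_{\max}}L_p)\to1$ under all designs for both.*

In part (i), the noise distributions of one of the two parameters are the limiting eigenvalue distributions of AR(1) correlation matrices.

## 4 Numerical illustration

For $\lambda>0$, let $\mathcal J_\lambda$ have density $\sqrt{4\lambda a-(a-1)^2}/(2\pi\lambda a^2)$ on the interval where the root is real. This is the inverse Marchenko–Pastur distribution with mean one and variance $\lambda$. It is regular, and its transform satisfies $\psi(u)=w$ at $u=(1+w)/(w(1-\lambda w))$.

Consider two one-factor models with unit alignment. Model C has only cross-sectional correlation, with $\mathcal G_A=\mathcal J_\lambda$ and $B=I_T$. Model S has only serial correlation, with $A=I_n$ and $\mathcal G_B=\mathcal J_{\lambda/c}$. For both, (3) gives

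$$x=\frac{(1+w)(1+cw)}{w(1-\lambda w)},$$

so they have the same $\mathcal G$. This function decreases up to the positive root $w_*$ of $(c+\lambda+c\lambda)w^2+2\lambda w=1$, and each $w\in(0,w_*)$ corresponds to a point $x>\bar x$. By (6), both models have their outlier at this point if the factor strengths are

$$\delta^C=\frac{1+\lambda w^2}{w(1-\lambda w)},\qquad \delta^S=\frac{1+c\lambda w^2}{w(1-\lambda w)} . \tag{7}$$

Table 1 reports the resulting limits for $c=1/10$ and $\lambda=w=1/2$.

| | $x_1$ | $\delta_1$ | $\rho_1$ | $nL_0$ | $nL_1$ | best $p$ |
|---|---|---|---|---|---|---|
| Model C | 4.2 | 3 | 9/14 | 3 | 1.8 | 1 |
| Model S | 4.2 | 2.7 | 81/182 | 2.7 | 3.16 | 0 |

Table 1: Two models with the same scree limit.

A researcher who knows which dimension is correlated can estimate the loss in either model. By Proposition 1, the data cannot reliably supply this knowledge.

## 5 Conclusion

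When factors are weak and the Kronecker covariance of the idiosyncratic terms is unknown, the limiting scree plot contains everything that can be consistently estimated. The PC threshold is therefore the exact detection threshold. The loss of the PC estimator, and the number of factors that minimizes it, are in general only partially identified.

Our contiguity result assumes Gaussian noise, nonsingular covariance matrices with connected limiting spectra, and factors away from their thresholds. The impossibility statements carry over to any larger class of models. They do not apply to classes that are not closed under rotations. Stationarity in time and sparsity in the cross-section are restrictions of this kind, and our results show that some such restriction is needed for loss efficient selection.

Contiguity rules out consistent tests, but not tests with nontrivial power. We have not derived the limit of the likelihood ratio, which would give the power envelope.

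## 6 Appendix

Transposing and rescaling $X$ turns a model with $c>1$ into one with $c<1$, so in Subsections 6.1–6.4 we assume $n\le T$. We also take $AA'$ and $B'B$ to be diagonal. Then $e/\sqrt T$ has independent entries with variances $a_ib_t/T$.

The letter $C$ denotes constants that do not depend on $n$. We write $\|f\|_k$ for the largest supremum norm of $f$ and its first $k$ derivatives. We fix $L$ so large that the random matrices below have norm at most $L-1$ with probability approaching one (w.p.a.1), and the measures below are supported in $[1-L,L-1]$.

### 6.1 Deterministic equivalents

We need matrices with the slightly smaller variances $(a_ib_t-\tau)/T$. For distributions $H_A,H_B$, a ratio $c'$, and a small $\tau\ge0$, consider the system

$$\frac1{g(a)}=z-\int(ab-\tau)h(b)\,dH_B(b),\qquad \frac1{h(b)}=z-c'\!\int(ab-\tau)g(a)\,dH_A(a). \tag{8}$$

We write it as $1/m=z-Sm$ with $m=(g,h)$, and denote integration against $H_A$ or $H_B$ by $\langle\cdot\rangle$.

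The following facts are standard (Hachem et al (2007), Helton et al (2007), Ajanki et al (2019)). For $\operatorname{Im}z>0$, system (8) has a unique solution with negative imaginary part. Each value of $m$ is the integral of $(z-y)^{-1}$ against a symmetric probability measure. The measure $\nu$ that corresponds to $\langle g\rangle$ is the limit of the symmetrized singular value distribution of Gaussian matrices with this variance profile.

It follows from (8) that $\langle h\rangle=c'\langle g\rangle+(1-c')/z$. For $(\mathcal G_A,\mathcal G_B,c,0)$, the substitutions $x=z^2$, $u=z/\langle bh\rangle$ and $v=z/(c\langle ag\rangle)$ give (3), and

$$D_j(z^2)=\int g\,d\alpha_j\int h\,d\beta_j .$$

Suppose that $c<1$. Let $Y$ be an $n\times T$ Gaussian matrix with independent entries, arbitrary means, and variances at least $1/(CT)$. For a unit vector $\mathbf p$, $\Pr(\|Y'\mathbf p\|\le2\epsilon)\le(C\epsilon)^T$. The unit sphere has an $\epsilon/L$-net of size $(3L/\epsilon)^n$. A union bound with small $\epsilon$ therefore gives $z_0>0$ such that the smallest singular value exceeds $2z_0$ w.p.a.1. In particular, $\nu$ has no mass in $(-2z_0,2z_0)$. If $c=1$, we set $z_0=0$.

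We say that $(H_A,H_B,c',\tau)$ is *near* $\theta$ if $H_A$ and $H_B$ are supported in sufficiently small closed neighborhoods $I_A$ and $I_B$ of the supports of $\mathcal G_A$ and $\mathcal G_B$, if the quadruple is sufficiently close to $(\mathcal G_A,\mathcal G_B,c,0)$, and if $c'=1$ when $c=1$. The distance $\Delta$ between two quadruples is the sum of the $W_1$ distances between their distributions and the absolute differences between their scalars.

**Lemma 2** *The following statements hold uniformly over quadruples near $\theta$.*

*(i) $1/C\le|m|\le C$ on $I_A$ and $I_B$ whenever $z_0\le|z|\le2L$.*

*(ii) For $y_0\in\operatorname{supp}\nu$ and $0<\eta\le1$,*

$$\int\frac{d\nu(y)}{(y-y_0)^2+\eta^2}\ge\frac1{C\sqrt\eta},\qquad \nu([y_0-\eta,y_0+\eta])\ge\frac{\eta^6}C .$$

*(iii) The set $\operatorname{supp}\nu\cap[0,\infty)$ is an interval $[z_-,z_+]$. If $c=1$, then $z_-=0$. If $c<1$, then $g<0<h$ for $z\in[z_0,z_-)$.*

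*(iv) If $z_+<z'<z\le2L$, then $0<m(z')-m(z)\le C\sqrt{z-z'}$.*

*(v) Let quadruples converge to a limit that is near $\theta$, and mark the objects of the limit by $\infty$. Then $|\int f\,d(\nu-\nu_\infty)|\le C\|f\|_2\Delta$ and $z_+\to z_{+,\infty}$. Moreover, $m-m_\infty=O(\Delta)$ on compact sets of $z>z_{+,\infty}$.*

The arguments for (i) and (iii) follow ideas of Ajanki et al (2019) and Alt et al (2020).

Proof: (i) Let $\iota=-\operatorname{Im}m>0$ and $\eta=\operatorname{Im}z$. By (8),

$$\iota=|m|^2(\eta+S\iota). \tag{9}$$

The kernel $ab-\tau$ is bounded above and away from zero. Hence $\langle|g|^2\rangle\langle\iota_h\rangle\le C\langle\iota_g\rangle$ and $\langle|h|^2\rangle\langle\iota_g\rangle\le C\langle\iota_h\rangle$.

If $c'=1$, then $\langle g\rangle=\langle h\rangle$, so $\langle|g|^2\rangle$ and $\langle|h|^2\rangle$ are both bounded. If $c<1$, their product is bounded, and the identity $zm=1+mSm$ then bounds each of them for $|z|\ge z_0$. In either case $|1/m|\le C$, and $1/g$ is affine in $a$ with bounded slope.

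Suppose that $|1/g|\le\epsilon$ at a point within $\epsilon$ of some $a_0\in\operatorname{supp}\mathcal G_A$. Then

$$\langle|g|^2\rangle\ge C^{-1}\int(\epsilon+|a-a_0|)^{-2}\,dH_A(a).$$

With $\mathcal G_A$ in place of $H_A$, the integral is at least $\int_0^12\kappa t^2(\epsilon+t)^{-3}dt$, which diverges as $\epsilon\to0$. We get a contradiction by first fixing a small $\epsilon$ and then taking $H_A$ close to $\mathcal G_A$. The same argument applies to $h$.

We record one consequence of the bounds on the kernel. Suppose that a positive function $f$ solves $f=k(t+Sf)$, where $t>0$ is a number and $1/C\le k\le C$. Then each of the two components of $f$ is comparable to $t$ plus the average of the other. Hence $\sup f\le C\inf f$, and we call $f$ *flat*. In particular, $\iota$ is flat.

(ii) It suffices to consider $y_0\geq 0$ and small $\eta$. Let $z=y_0+\mathrm i\eta$, and suppose that $\sup\iota\le\epsilon\sqrt\eta$ for a small constant $\epsilon$. By (9),

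$$|m|^2S\iota\le(1-\gamma)\iota,\qquad\text{where }\gamma=\eta/(C\sup\iota).$$

Since $\iota$ is flat, $(I-m^2S)^{-1}$ has norm at most $C/\gamma$ with respect to the supremum norm. Let $z'$ satisfy $|\operatorname{Re}z'-y_0|\le\eta$ and $0<\operatorname{Im}z'\le\eta$. The difference $d=m(z')-m(z)$ obeys

$$d=m(z)m(z')(z-z'+Sd), \tag{10}$$

so that $\|d\|\le(C/\gamma)(\|d\|^2+\eta)$. Now $\eta/\gamma^2\le C\epsilon^2$, and $d$ is continuous in $z'$ and vanishes at $z$. Therefore $\|d\|\le2C\eta/\gamma\le C\epsilon^2\gamma$.

For small $\epsilon$, this gives $|m(z')|^2S\iota(z)\le(1-\gamma/2)\iota(z)$. Equation (9) at $z'$ then yields $\iota(z')\le C\operatorname{Im}z'/\gamma$. Letting $\operatorname{Im}z'\to0$, we find that $y_0\notin\operatorname{supp}\nu$, a contradiction. Thus $\langle\iota_g\rangle\ge\sqrt\eta/C$, which is the first inequality.

That inequality implies $1/(C\sqrt\eta)\le\nu([y_0-t,y_0+t])/\eta^2+1/t^2$. Taking $\sqrt\eta=t^2/(2C)$ gives the second.

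(iii) Let $z\ge z_0$ be real and outside $\operatorname{supp}\nu$. By flatness of $\iota$ and by (i), $m$ extends analytically to $z$ and is real there. By (i), each of $g$ and $h$ has a constant sign on its interval. In the upper half-plane,

$$c'\langle\log(1/g)\rangle+\langle\log(1/h)\rangle+c'\langle g\,Sm\rangle=2c'\!\int\log(z-y)\,d\nu(y)+(1-c')\log z .$$

Indeed, both sides have derivative $c'\langle g\rangle+\langle h\rangle$, and their difference vanishes at infinity. Taking imaginary parts at a real point $z>0$ as above, we get

$$c'\mathbf 1[g<0]+\mathbf 1[h<0]=2c'\nu((z,\infty)).$$

Since $\nu((z,\infty))\le1/2$, this mass equals $0$ or $1/2$. So there is no interior gap, and the statement about signs follows for $c'<1$. If $c=1$ and $0\notin\operatorname{supp}\nu$, symmetry gives $\langle g\rangle=0$ at $z=0$. This is impossible, because $g$ has a constant sign.

(iv) For $z>z_+$, $m$ is positive and decreasing. So $d$ in (10) is positive and flat. Write $m'=m(z')$. The function $f=-\partial_zm(z')$ is positive and satisfies $f=m'^2(1+Sf)$. At a point where $d/f$ is largest, we therefore have $m'^2Sd\le d$. Equation (10) can be written as

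$$d=m'^2Sd-m'd\,Sd+m(z)m'(z-z').$$

Hence $d\,Sd\le C(z-z')$ at that point, and flatness gives $\|d\|^2\le C(z-z')$.

(v) Represent $\nu$ and $\nu_\infty$ as limits for Gaussian matrices with $N\to\infty$ columns, whose variances are built from the respective quantile functions. By interlacing, equalizing the numbers of rows changes a linear statistic of the symmetrized singular values by at most $CN\Delta\|f\|_1+o(N)$. The second derivative of such a statistic with respect to one entry is at most $2\|f\|_2$ in absolute value. Gaussian interpolation between the two variance profiles therefore changes its mean by at most $CN\Delta\|f\|_2+o(N)$. This proves the first claim. Together with (ii), it implies that $z_+$ converges.

By compactness and uniqueness of the solution of (8), $m\to m_\infty$ in the upper half-plane, and hence near every real $z>z_{+,\infty}$. At such a point,

$$m-m_\infty=mm_\infty S_\infty(m-m_\infty)+mm_\infty(S-S_\infty)m .$$

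The last term is $O(\Delta)$, because $m$ is Lipschitz in $a$ and $b$. With $f=-\partial_zm_\infty$, we have $m_\infty^2S_\infty f=f-m_\infty^2$. Thus $mm_\infty S_\infty$ is eventually a strict contraction in the norm $\sup|\cdot|/f$, which gives the rate. □

### 6.2 The singular values

For a given design, let $Y_\tau$ equal $\Lambda F'/\sqrt T$ plus a matrix of independent centered Gaussian entries with variances $(a_ib_t-\tau)/T$. Thus $Y_0$ is distributed as $X/\sqrt T$. Let $\xi_1\ge\dots\ge\xi_n$ be the singular values of $Y_\tau$, and put $\xi_{-i}=-\xi_i$. Sums marked $\pm$ run over all $2n$ indices.

Denote by $\nu_{n,\tau}$ the measure $\nu$ built from $n/T$ and the empirical distributions of $a_i$ and $b_t$. Denote by $\nu_\tau$ the measure built from $c$, $\mathcal G_A$ and $\mathcal G_B$. Let $\ell=n^{-1/20}$.

**Lemma 3** *Assume A1–A3. There is $\tau_1>0$ such that the following statements hold for each $\tau\in[0,\tau_1]$.*

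*(i) $\sup_{\|f\|_8\le1}\left|\sum^{\pm}_if(\xi_i)-2n\int f\,d\nu_{n,\tau}\right|=O_P(1)$.*

*(ii) W.p.a.1, every $\xi_i$ with $i>q$ lies within $\ell$ of $\operatorname{supp}\nu_{n,\tau}$.*

*(iii) For $j\le q$, $\xi_j\xrightarrow{p}z_{j,\tau}$, where $z_{j,0}=\sqrt{x_j}$. For an accurate design, the error is $O_P(n^{-1/2})$.*

*(iv) The measure $\nu_\tau$ and the numbers $z_{j,\tau}$ depend on $\theta$ only through its scree limit.*

Proof: We begin with (iv). Let $(g^0,h^0)$ solve the limiting system with $\tau=0$ at a large real point $\zeta$. Put

$$z_\tau(\zeta)=\sqrt{(\zeta-\tau\langle h^0\rangle)(\zeta-c\tau\langle g^0\rangle)},\qquad k=z_\tau(\zeta)/(\zeta-\tau\langle h^0\rangle).$$

Substitution shows that $(g^0/k,\,kh^0)$ solves the limiting system with parameter $\tau$ at the point $z_\tau(\zeta)$. For large $z$, (8) has only one solution that is close to zero, so this is the solution $(g,h)$. Both $z_\tau$ and $k$ are determined by $\mathcal G$ and $c$. Hence so is $\langle g\rangle$, and so is $\nu_\tau$. Moreover,

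$$\int g\,d\alpha_j\int h\,d\beta_j=D_j(\zeta^2)\quad\text{at }z=z_\tau(\zeta). \tag{11}$$

For fixed $\epsilon>0$ and small $\tau_1$, Lemma 2 (v) and analytic continuation extend (11) to all $\zeta\ge\sqrt{\bar x}+\epsilon$. We define $z_{j,\tau}=z_\tau(\sqrt{x_j})$.

(i) Let $H=\begin{pmatrix}0&Y_\tau\\ Y_\tau'&0\end{pmatrix}$, and write $H=H_0+VJV'$, where $H_0$ is centered. The $2r$ orthonormal columns of $V$ are the normalized loadings and factors, padded with zeros. The matrix $J$ is block diagonal with blocks $\sqrt{\delta_{jn}}\begin{pmatrix}0&1\\1&0\end{pmatrix}$.

We use Theorems 2.1 and 2.8 of Bandeira et al (2023). For a centered symmetric Gaussian matrix $H_0$ of order $N$, let $\sigma^2=\|EH_0^2\|$, and let $\mathsf v^2$ be the norm of the covariance matrix of its entries. The theorems compare $H_0$ with its free model, whose matrix-valued Stieltjes transform we denote by $G_{\rm free}$:

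- $\|E(z-H_0)^{-1}-G_{\rm free}(z)\|\le\mathsf v^2\sigma^2/(\operatorname{Im}z)^5$.
- With probability at least $1-e^{-t^2}$, the spectrum of $H_0$ lies within $C(\sqrt{\mathsf v\sigma}\,(\log N)^{3/4}+\mathsf vt)$ of the spectrum of the free model.

In our case, $\sigma=O(1)$ and $\mathsf v=O(n^{-1/2})$. The matrix $G_{\rm free}$ is diagonal with entries $g(a_i)$ and $h(b_t)$, and the spectrum of the free model is contained in $\operatorname{supp}\nu_{n,\tau}\cup\{0\}$. Thus, w.p.a.1, the spectrum of $H_0$ is within $n^{-1/5}$ of this set.

Let $M_f$ be the diagonal matrix of the integrals of $f$ against the measures that correspond to $g(a_i)$ and $h(b_t)$. For $f$ supported in $[-L,L]$, the first bound and the Helffer–Sjöstrand formula give $\|Ef(H_0)-M_f\|\le C\|f\|_6/n$. By the Gaussian Poincaré inequality, $\operatorname{tr}f(H_0)$ has variance at most $C\|f\|_1^2$, and the entries of $V'f(H_0)V$ have variance at most $C\|f\|_1^2/n$.

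Apply these bounds to the functions $e^{\mathrm i\pi ky/L}$, multiplied by a fixed cutoff that equals one on $[1-L,L-1]$. The resulting constants are $O((1+|k|)^6)$. After the same cutoff, a function with $\|f\|_8\le1$ has Fourier coefficients $O((1+|k|)^{-8})$. Summing over $k$, we obtain

$$\sup_{\|f\|_8\le1}|\operatorname{tr}(f(H_0)-M_f)|=O_P(1),\qquad \sup_{\|f\|_8\le1}\|V'(f(H_0)-M_f)V\|=O_P(n^{-1/2}). \tag{12}$$

Since $H-H_0$ has rank $2r$, interlacing gives (i).

(ii) and (iii) Let $z\in[z_0,2L]$ be at distance at least $\ell$ from $\operatorname{supp}\nu_{n,\tau}$. On the spectra of $H_0$ and of its free model, $(z-y)^{-1}$ agrees with a function $f$ such that $\|f\|_8\le C\ell^{-9}$. By (12), A2 and Lemma 2 (i), uniformly over such $z$,

$$Q(z):=V'(z-H_0)^{-1}V=\operatorname{diag}\Big(\int g\,d\alpha_j,\ \int h\,d\beta_j\Big)_{j\le r}+o_P(1), \tag{13}$$

where $g$ and $h$ belong to the finite sample system. Put $\Pi_j(z)=\delta_j\int g\,d\alpha_j\int h\,d\beta_j$.

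The point $z$ is an eigenvalue of $H$ only if $\det(I-JQ(z))=0$. This determinant equals $\prod_j(1-\Pi_j(z))+o_P(1)$. For $z_0\le z\le z_--\ell$, the product is at least one by Lemma 2 (iii). Together with the bound $\xi_n\ge2z_0$, this shows that $\xi_n\ge z_--\ell$ w.p.a.1.

For $z\ge z_++\ell$, the number of eigenvalues of $H$ above $z$ equals the number of eigenvalues of $Q^{1/2}JQ^{1/2}$ above one. The latter eigenvalues are $\pm\sqrt{\Pi_j(z)}+o_P(1)$. Let $j>q$. By Lemma 2 (iv) and (v), for any small $\epsilon$, if $\tau_1$ is small and $n$ is large, then

$$\Pi_j(z)\le\Pi_j(z_++\epsilon)+C\sqrt\epsilon\le\delta_j/\bar\delta_j+C\sqrt\epsilon\qquad\text{for all }z>z_+.$$

We choose $\epsilon$ so that the right hand side is below one. Then at most $q$ singular values exceed $z_++\ell$ w.p.a.1, which proves (ii).

For $j\le q$, (11) shows that the limit of $\Pi_j$ crosses one at $z_{j,\tau}$ with a negative derivative. The same counting argument gives $\xi_j\xrightarrow{p}z_{j,\tau}$. For an accurate design, and for $z$ at a fixed distance from the support, both the error in (13) and the distance of $\Pi_j$ from its limit are $O_P(n^{-1/2})$. This gives the rate in (iii). □

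### 6.3 Proof of Lemma 1

The statements about the eigenvalues follow from Lemma 3 with $\tau=0$ and from Lemma 2 (v). The properties of $D_j$ listed after (4) follow from Lemma 2 (i) and the integral representation of $m$.

Let $\Psi(t)$ be the sum of the $p$ largest squared singular values of $(t\Lambda F'+e)/\sqrt T$. This function is convex, and $2\operatorname{tr}(\hat C_p'\Lambda F')/T$ is a subgradient at $t=1$. For $t$ near one, $\Psi(t)$ converges in probability to $\sum_{k\le p}x_k$, computed with the strengths $t^2\delta_k$. This limit has derivative $2\sum_{k\le p}\rho_kx_k$ at $t=1$. By convexity, the subgradient converges to the same number. It remains to note that

$$nL_p=\operatorname{tr}\Lambda'\Lambda+\Psi(1)-2\operatorname{tr}(\hat C_p'\Lambda F')/T.\quad\square$$

### 6.4 Proof of Proposition 1

Choose $\tau_1$ so that Lemma 3 applies to both designs. Tildes mark the objects of the second design.

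*Step 1: the coupling.* Let $W$ be an $n\times T$ matrix of independent standard Brownian motions, independent of $Y_{\tau_1}$. For $0\le s\le\tau_1$, the matrix $Y_{\tau_1}+W(s)/\sqrt T$ is distributed as $Y_{\tau_1-s}$. Its singular values never collide and satisfy (Bru, 1989)

$$d\xi_i=\frac{d\mathcal B_i}{\sqrt T}+\frac1{2T}\Big(\frac{T-n}{\xi_i}+\sum^{\pm}_{j\ne\pm i}\frac1{\xi_i-\xi_j}\Big)ds,\qquad i=1,\dots,n,$$

where $\mathcal B_i$ are independent standard Brownian motions. If $n=T$, then $\xi_n$ is in addition reflected at zero.

Take two solutions $\xi$ and $\tilde\xi$ driven by the same $\mathcal B_i$. Put $d_i=\xi_i-\tilde\xi_i$ and

$$\mathcal N=n\sum_{i=1}^nd_i^2,\qquad \mathcal E=\sum_{i=1}^n\ \sum^{\pm}_{j\ne\pm i}\frac{(d_i-d_j)^2}{(\xi_i-\xi_j)(\tilde\xi_i-\tilde\xi_j)} .$$

All the denominators are positive. The Brownian terms cancel in $d_i$. The term $(T-n)/\xi_i$ and the reflection can only decrease $\mathcal N$. Symmetrizing the remaining sum, we get

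$$d\mathcal N\le-\frac n{2T}\,\mathcal E\,ds. \tag{14}$$

In particular, solutions are pathwise unique. By the Yamada–Watanabe theorem, we may therefore drive the systems of the two designs by the same $\mathcal B_i$, starting them independently. We will show that $\mathcal N(\tau_1/2)=O_P(1)$.

*Step 2: estimates at a fixed time.* For $K\ge1$, call a time $s$ *good* if the following conditions hold at $s$.

(a) $|\sum^{\pm}_j(f(\xi_j)-f(\tilde\xi_j))|\le K\|f\|_8$ for all $f$.

(b) $|d_i|\le10\ell$ for all $i$, and $nd_j^2\le K$ for $1\le j\le q$.

(c) $\sum^{\pm}_j((\xi_j-\xi_i)^2+\eta^2)^{-1}\ge n/(K\sqrt\eta)$ for all $i>q$ and all $\eta\in[n^{-1/200},1]$.

We claim that, for each $s$,

$$\lim_{K\to\infty}\limsup_{n\to\infty}\Pr(s\text{ is not good})=0. \tag{15}$$

Only the two marginal distributions are needed for this. Let $\tau=\tau_1-s$. We have

$$\Big|\int f\,d(\nu_{n,\tau}-\tilde\nu_{n,\tau})\Big|\le C\|f\|_2/n. \tag{16}$$

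For accurate designs, this follows from Lemma 2 (v) and Lemma 3 (iv). For designs with the same $A$ and $B$, the left hand side is zero. Now Lemma 3 (i) gives (a). Lemma 3 (iii) and (iv) give the statements in (b) about the indices $j\le q$.

Next let $i>q$. By (16), applied to a bump function of width of order $\ell$, and by Lemma 2 (ii), the supports of $\nu_{n,\tau}$ and $\tilde\nu_{n,\tau}$ are within $2\ell$ of each other. Here we use $n\ell^{14}\to\infty$. By Lemma 3 (ii), both $\xi_i$ and $\tilde\xi_i$ are then within $3\ell$ of the interval $[z_-,z_+]$ of $\nu_{n,\tau}$.

Suppose that $\xi_i-\tilde\xi_i>10\ell$. The midpoint $y_0$ of these two numbers then belongs to $[z_-,z_+]$. Take smooth even step functions $f_1$ and $f_2$, with $\|f_k\|_8\le C\ell^{-8}$, that rise from zero to one on $[y_0+\ell,y_0+2\ell]$ and on $[y_0-2\ell,y_0-\ell]$, respectively. Then

$$\sum^{\pm}_jf_1(\xi_j)\ge2i>\sum^{\pm}_jf_2(\tilde\xi_j).$$

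However, by Lemma 3 (i), (16) and Lemma 2 (ii), the second sum exceeds the first by at least $n\ell^6/C-O_P(\ell^{-8})$, uniformly in $i$. This is positive w.p.a.1. The case $\tilde\xi_i-\xi_i>10\ell$ is the same, so (b) follows.

Finally, $\xi_i$ is within $\ell\le\eta$ of a point of $\operatorname{supp}\nu_{n,\tau}$. By Lemma 3 (i) and Lemma 2 (ii), the sum in (c) is at least $n/(C\sqrt\eta)-O_P(\eta^{-10})$, uniformly in $i$ and $\eta$. This proves (15).

*Step 3: a Nash inequality at good times.* In this step, $C$ may depend on $K$. Fix a good time and $\eta\in[n^{-1/200},1]$. Let

$$\phi_{ij}=\frac1{(\xi_i-\xi_j)^2+\eta^2},\qquad \bar d_i=\frac{\sum^{\pm}_j\phi_{ij}d_j}{\sum^{\pm}_j\phi_{ij}} .$$

For large $n$, (b) gives $|d_i|\le\eta$, and so $(\xi_i-\xi_j)(\tilde\xi_i-\tilde\xi_j)\le2/\phi_{ij}$. The terms with $j=-i$ are absent from $\mathcal E$, and they satisfy $\phi_{i,-i}(2d_i)^2\le4d_i^2/\eta^2$. Hence, by Jensen's inequality and (c),

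$$n\sum_{i>q}(d_i-\bar d_i)^2\le K\sqrt\eta\sum_{i>q}\sum^{\pm}_j\phi_{ij}(d_i-d_j)^2\le C\sqrt\eta\,\mathcal E+\frac{C\mathcal N}{n\eta^2}. \tag{17}$$

To bound $\bar d_i$, apply (a) to $f(y)=\eta^{-1}\arctan((y-\xi_i)/\eta)$. We have $\|f\|_8\le C\eta^{-9}$ and

$$f(\xi_j)-f(\tilde\xi_j)=\phi_{ij}d_j+O(\eta^{-3}d_j^2).$$

Together with (c), this gives $n|\bar d_i|\le C\eta^{-9}+C\eta^{-3}\mathcal N/n$. By (b), $\mathcal N/n^2\le100\ell^2$. Therefore

$$n\sum_{i>q}\bar d_i^{\,2}\le C\eta^{-18}+C\eta^{-6}\ell^2\mathcal N. \tag{18}$$

The coefficients on $\mathcal N$ in (17) and (18) tend to zero uniformly in $\eta$. The first $q$ indices contribute at most $qK$ to $\mathcal N$. Hence, for large $n$ and a constant $C_1\geq 1$,

$$\mathcal N\le C_1(\sqrt\eta\,\mathcal E+\eta^{-18})\le C_1(\sqrt\eta\,\mathcal E+\eta^{-400}).$$

If $\mathcal N\ge2C_1$, take $\eta=(2C_1/\mathcal N)^{1/400}$. This value is admissible because $\mathcal N\le n^2$. We obtain

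$$\mathcal E\ge\big(\mathcal N/(2C_1)\big)^{1+1/800}. \tag{19}$$

*Step 4: tightness.* Fix $\epsilon>0$. By (15), Fubini's theorem, Fatou's lemma and dominated convergence, we can choose $K$ so that, for large $n$, the good times in $[0,\tau_1/2]$ have measure at least $\tau_1/4$ with probability at least $1-\epsilon$.

Consider this event, and suppose that $\mathcal N(\tau_1/2)\ge2C_1$. By (14), $\mathcal N$ is nonincreasing, so it is at least $2C_1$ on the whole interval. By (14) and (19), the nondecreasing function $\mathcal N^{-1/800}$ has derivative at least $1/C$ at almost every good time. Thus $\mathcal N(\tau_1/2)^{-1/800}\ge\tau_1/(4C)$. In either case, $\mathcal N(\tau_1/2)$ is bounded by a constant that does not depend on $n$. Hence $\mathcal N(\tau_1/2)=O_P(1)$.

*Step 5: contiguity.* For a vector $\xi$, let $P_\xi$ be the distribution of the singular values of the sum of two $n\times T$ matrices: the diagonal matrix with diagonal $\xi$, and a matrix with i.i.d. $N(0,\tau_1/(2T))$ entries. By orthogonal invariance, the singular values of $X/\sqrt T$ have distributions $EP_\xi$ and $EP_{\tilde\xi}$ under the two designs, where $\xi$ and $\tilde\xi$ are evaluated at time $\tau_1/2$.

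Passing to the singular values cannot increase the Kullback–Leibler divergence between two Gaussian matrices. Therefore

$$KL(P_\xi\,\|\,P_{\tilde\xi})\le T\mathcal N/(n\tau_1)=O_P(1).$$

If $EP_{\tilde\xi}(E_n)\to0$, then $P_{\tilde\xi}(E_n)\xrightarrow{p}0$, and

$$P_\xi(E_n)\le\frac{KL(P_\xi\,\|\,P_{\tilde\xi})+\log2}{\log(1/P_{\tilde\xi}(E_n))}\xrightarrow{p}0 .$$

Hence $EP_\xi(E_n)\to0$. Exchanging the two designs completes the proof. □

### 6.5 Proofs of Corollaries 1 and 2 and Proposition 2

We first construct accurate designs. Let $n=\lfloor cT\rfloor$ and $\delta_{jn}=\delta_j$. Set $a_1=\dots=a_r=1$, and let the other $a_i$ be the averages of the quantile function of $\mathcal G_A$ over $n-r$ equal subintervals of $[0,1]$. Then $\sum a_i=n$, the $W_1$ distance to $\mathcal G_A$ is $O(1/n)$, and the extreme values converge to the endpoints of the support.

For unit alignment, take $\Lambda_{\cdot j}$ proportional to the $j$-th coordinate vector. For general alignment, support $\Lambda_{\cdot j}$ on the indices congruent to $j$ modulo $r$. Obtain its normalized squared coordinates by moving the mass of $\alpha_j$ to the nearest $a_i$ in that class. By regularity, no mass moves by more than $O(n^{-1/2})$. The matrices $B$ and $F$ are constructed in the same way.

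*Corollary 1.* Under a randomly rotated design, the conditional distribution of $X$ given its singular values does not depend on the design. By Proposition 1, the two distributions of $X$ are therefore mutually contiguous. If $\Pr(E_n)\to1$ under every rotation of a design, the convergence is uniform over rotations, since we may pick a nearly worst rotation for each $n$. So it holds under the randomly rotated version of that design and, by contiguity, under that of the other.

*Corollary 2.* If some $\delta_j>\bar\delta_j$, Lemma 1 shows that a test based on $\mu_1$ is consistent. Otherwise $q=0$, and Corollary 1 applies.

*Proposition 2.* (i) Let $\theta_-$ and $\theta_+$ attain $\Phi_-(\theta)$ and $\Phi_+(\theta)$. Validity gives $\Pr(\underline\Phi\le\Phi_-(\theta)+\epsilon)\to1$ under all designs for $\theta_-$. It also gives $\Pr(\overline\Phi\ge\Phi_+(\theta)-\epsilon)\to1$ under all designs for $\theta_+$. Corollary 1 transfers both statements to $\theta$.

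(ii) Weak convergence of regular distributions with a common constant implies convergence of their supports. By Lemma 2 (iv) and (v), $\mathcal G$ and the $x_j$ are therefore continuous on $\Theta$. So are the $\rho_j$, because the functions $D_j$ are convex and differentiable.

By Lemma 1, w.p.a.1 the set $\hat\Theta_t$ contains every parameter with the scree limit of $\theta$. It also contains only parameters whose scree limit is within $2t$ of that of $\theta$. By compactness, the extreme values of $\Phi$ over the latter set tend to $\Phi_\pm(\theta)$ as $t\to0$.

(iii) A consistent estimator is both a valid lower bound and a valid upper bound, so (i) forces $\Phi_-=\Phi_+$. Conversely, suppose that $\Phi_-=\Phi_+$. Evaluate $\Phi$ at a parameter that best fits the observed scree plot. For each $t$, this parameter belongs to $\hat\Theta_t$ w.p.a.1, so (ii) gives consistency. □

### 6.6 Proof of Proposition 3

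We use the following observation, which also justifies the range of $w$ in Section 4. Suppose that the function $x(w)$, defined by (3) for small $w$, is analytic with a negative derivative on $(0,w_*)$. Then $\bar x\le x(w_*-)$. Indeed, $w(x)$ is a power series in $1/x$ with positive coefficients, so it is singular at $\bar x$ by Pringsheim's theorem. Formulas (3) and (6) then hold on $(0,w_*)$ by analytic continuation.

(i) *The first parameter.* For $s>0$, consider the distribution with density

$$\frac1{\pi a\sqrt{s^2-(a-\sqrt{1+s^2})^2}} .$$

It is the limiting eigenvalue distribution of an AR(1) correlation matrix, and its transform is $\psi(u)=((u-\sqrt{1+s^2})^2-s^2)^{-1/2}$. Let $\mathcal G_A$ and $\mathcal G_B$ correspond to $s=1$ and $s=1/c$. With $y=(\zeta+1/\zeta)/2$, system (3) is solved by

$$w=\frac2{\zeta-1/\zeta},\qquad u=\sqrt2+y,\qquad v=\sqrt{1+c^{-2}}+y/c,\qquad x=cwuv .$$

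The function $x(\zeta)$ diverges at both ends of $(1,\infty)$. Let $\bar\zeta$ be its largest critical point. For $\zeta>\bar\zeta$, the strength

$$\delta(\zeta)=x(1-1/u)(1-1/v)$$

produces an outlier at $x(\zeta)$, with elasticity $\rho(\zeta)=(\log x)'/(\log\delta)'$. Since $u$ and $v$ exceed one and have positive derivatives, $\rho\to0$ as $\zeta\downarrow\bar\zeta$. Also $\rho\to1$ as $\zeta\to\infty$. Hence the analytic function $\rho-1/2$ changes sign at some $\zeta_0>\bar\zeta$.

*The second parameter.* Let $R(\zeta)=1+P(1/\zeta)$, where $P$ is a real polynomial of degree at most five with small coefficients and $P(0)=P'(1)=P'(-1)=0$. Put $\tilde u=uR$ and $\tilde v=v/R$. We claim that there is a regular distribution $\tilde{\mathcal G}_A$, with density bounded away from zero, whose transform satisfies $\tilde\psi_A(\tilde u(\zeta))=w(\zeta)$ for large $\zeta$.

Write $\tilde u(\pm1)=t_0\pm k$ and $\tilde y=(\tilde u-t_0)/k$. Since $\tilde u'(\pm1)=0$, the ratio $(\tilde y^2-1)/(y^2-1)$ is analytic on $|\zeta|\ge1/2$, including infinity. By the maximum principle, it is uniformly close to one there. Hence

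$$\omega=\tilde y+\tfrac12(\zeta-1/\zeta)\sqrt{(\tilde y^2-1)/(y^2-1)}$$

is analytic, $\omega/\zeta$ is uniformly close to one, $\omega(\pm1)=\pm1$, and $\tilde y=(\omega+1/\omega)/2$. This function has an analytic inverse $\zeta(\omega)$ on $|\omega|\ge3/4$. On that set, the function $\Gamma(\omega)=(\omega-1/\omega)/(\zeta-1/\zeta)$ is analytic and, again by the maximum principle, uniformly close to one.

For $t=t_0+k(\omega+1/\omega)/2$ with $|\omega|>1$, define

$$\tilde\psi_A(t)=w(\zeta(\omega))=\frac{k\,\Gamma(\omega)}{\sqrt{(t-t_0)^2-k^2}} .$$

By Stieltjes inversion, $\tilde\psi_A(t)=\int(t-a)^{-1}\chi(a)\,da$, where

$$\chi(a)=\frac{k\operatorname{Re}\Gamma}{\pi\sqrt{k^2-(a-t_0)^2}}$$

and $\Gamma$ is evaluated at the corresponding point of the unit circle. The function $\chi$ is bounded away from zero on $(t_0-k,t_0+k)$, and $t_0-k>0$.

Let $\tilde{\mathcal G}_A$ have density $\chi(a)/a$. Its first moment is $\lim_{\zeta\to\infty}\tilde uw=1$. Since $\tilde u$ and $u$ vanish at the same point $\zeta<-1$, its total mass is $-\tilde\psi_A(0)=-\psi_A(0)=1$. This proves the claim. The same argument, with $1/R$ in place of $R$, gives $\tilde{\mathcal G}_B$ such that $\tilde\psi_B(\tilde v)=cw$.

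Since $\tilde u\tilde v=uv$, the two pairs of noise distributions have the same $\mathcal G$. Under the second pair, an outlier at $x(\zeta)$ is produced by the strength

$$\tilde\delta(\zeta)=cw\,(uv+1-uR-v/R).$$

By Hermite interpolation, $R(\zeta_0)$ and $R'(\zeta_0)$ can be given any values close enough to one and zero. Fix $R(\zeta_0)$ so that $R^2\ne v/u$ at $\z_0$. Then $\tilde\delta'(\zeta_0)$ varies with $R'(\zeta_0)$, while $\tilde\delta(\zeta_0)$ does not. We can therefore arrange that $\tilde\rho(\zeta_0)\ne1/2$. At a suitable $\zeta$ close to $\zeta_0$, the numbers $\rho-1/2$ and $\tilde\rho-1/2$ have opposite signs. After relabeling, this gives the two parameters.

*The consequences.* The accurate designs of Subsection 6.5 for these two parameters, and all their rotations, satisfy assumptions A1w–A3w of Onatski (2015). By (5), the limits of $n(L_1-L_0)$ have opposite signs under the two parameters. Each further principal component adds $\bar x>0$ to the limit of $nL_p$.

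The sign of a consistent estimator of $n(L_1-L_0)$ would thus distinguish the two designs under all rotations. So would the event $\{\hat p=0\}$ for a loss efficient $\hat p$. Either conclusion contradicts Corollary 1.

(ii) Take models C and S of Section 4 with $\lambda=1/2$, and fix $w<\sqrt3-1$. For small $c$, we have $w<w_*$. As $c\to0$, (7) shows that $\delta^C-(x-1)$ and $\delta^S-x/(1+w)$ tend to zero together with their derivatives in $w$.

By (5), the limit of $L_0/L_1$ in model C then tends to $x-1$. In model S, the limit of $L_1/L_0$ tends to $1+(1+w)(1-2\rho_1)$.

Now let $w\uparrow\sqrt3-1$. Then $x\to2+\sqrt3$ and $dx/dw\to0$, while the derivative of $\delta^S$ stays away from zero. Hence $\rho_1\to0$ in model S, and both ratios tend to $1+\sqrt3$. Choose $w$ and $c$ so that both ratios exceed $K$. An estimator with the property in (ii) would satisfy $\hat p=0$ w.p.a.1 in model S and $\hat p\ne0$ w.p.a.1 in model C. This contradicts Corollary 1. □
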